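# RATE OF STRONG CONVERGENCE OF A STOCHASTIC APPROXIMATION ALGORITHM FOR TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ljung's theorem on strong convergence of a stochastic gradient recursion is given a rate when the objective function is locally Lipschitz and tame, for example real analytic or semialgebraic. Convexity is not assumed. The disturbances may be correlated, with exponentially fading memory. They need bounded moments of some order above four if the gradient is locally Lipschitz, and of all orders otherwise. With gain $n^{-1/2}$ and no bias, on almost every bounded realization the value at the last iterate approaches a critical value with error $O(n^{-1/2+\eta})$ for every $\eta>0$. At a minimum with growth of order $m>2$, a matched gain gives the exponent $m/(2m-2)$ in place of $1/2$. No deterministic gain sequence in $(0,1]$ guarantees a larger exponent in either statement.

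## 1. Introduction

The subject of this paper is the recursion

$$x(n)=x(n-1)+\gamma(n)[f(x(n-1))+e(n)+\beta(n)] \tag{1}$$

in $R^d$. Here $-f$ is the gradient, or a subgradient, of a function $V$, while $e(n)$ is a random disturbance, $\beta(n)$ a bias and $\gamma(n)$ a positive gain.

Ljung [13, Theorem 1] proved for smooth $V$ that $x(n)$ tends with probability one (w.p. 1) to the set of stationary points. His theorem admits correlated disturbances and gains that are not square summable. It gives no rate, and its hypotheses allow none. Indeed, if $V'>0$ on $(0,1]$ is made small enough near each point $1/k$, even the undisturbed recursion converges arbitrarily slowly.

A rate therefore requires some structure. For convex problems, the gain $n^{-1/2}$ gives an expected error $O(n^{-1/2}\log n)$ at the last iterate [15]. Without convexity, the usual tool is the Łojasiewicz inequality

$$|f(x)|\ge c|V(x)-V^*|^\theta,\qquad 1/2\le\theta<1, \tag{2}$$

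which every analytic function satisfies near each stationary point, $V^*$ being the value there. Tadić [16] used it to obtain almost sure rates. The best exponent known to me for the error $V(x(n))-V^*$ under (2) is $1/(4\theta-1)$; see [6] for expectations and [17] for almost sure bounds. This exponent falls to $1/3$ as $\theta\to1$. The exponent $1/(2\theta)$ is reached in [6], but by a different, variance reduced algorithm.

For nonsmooth tame functions, convergence without a rate is proved in [4]. Quantitative results on the subgradient method are given in [3] and [11]. The bound in [11] on the diameter of a subgradient sequence in terms of function values is the closest precedent I know for Lemma 1 below.

We show that the loss relative to the convex case does not occur for tame functions. Consider bounded realizations, with no bias and with disturbances of bounded size in the sense of Section 2. Then, up to an arbitrarily small loss in the exponent:

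* The single gain $n^{-1/2}$ gives the exponent $1/2$ for every locally Lipschitz tame $V$. This exceeds $1/(4\theta-1)$ whenever $\theta>3/4$.
* At an isolated minimum, (1) itself attains the exponent $1/(2\theta)$ with a suitable gain. This exceeds $1/(4\theta-1)$ whenever $\theta>1/2$.

The customary analysis allows $V$ to rise by an amount of order $\gamma(n)^2$ at every step, and adds these errors. The main lemma shows that for tame functions they hardly accumulate at all.

Several ideas are borrowed. Treating one realization at a time is Ljung's method. The use of vector fields tangent to strata goes back to Mostowski [14], and the treatment of subgradients along strata to [1] and [4]. Selecting a definable curve of worst points is the device of Kurdyka [10]. The summation in Lemma 3 is Young's [18]. The vector fields are produced by a selection theorem of Fefferman and Shvartsman [7].

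Section 2 lists the assumptions, and Section 3 contains the lemmas. The rates and their optimality are proved in Section 4. Section 5 treats the Robbins–Monro and Kiefer–Wolfowitz procedures, and Section 6 gives two extensions.

## 2. General assumptions

A set or function is *definable* if it belongs to a fixed o-minimal structure on the real field [5]. We call $V$ *tame* if its restriction to every ball is definable. Real analytic and semialgebraic functions are tame, as are functions composed of finitely many polynomials, exponentials, logarithms and maxima.

Let $\partial V$ be the Clarke subdifferential, which is $\{\nabla V\}$ for continuously differentiable $V$. Put

$$D_S=\{x\mid 0\in\partial V(x)\},\qquad t(n)=\sum_{i=1}^n\gamma(i).$$

A1: $V$ is locally Lipschitz and tame, and $-f(x)\in\partial V(x)$ for all $x$.

A2: $\gamma(n)>0$ and $t(n)\to\infty$.

Weaker conditions on the disturbances suffice when A1 is strengthened to

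A1′: A1 holds, and $V$ has a locally Lipschitz gradient.

The next two conditions concern a single realization.

B1: For some $\kappa>0$ and $C<\infty$, with $\varepsilon_j=t(j)^{-\kappa}$,

$$\gamma(j)^2+\Big|\sum_{i=j+1}^k\gamma(i)(e(i)+\beta(i))\Big|^2\le C\varepsilon_j\,[\varepsilon_j+t(k)-t(j)]$$

whenever $1\le j\le k$ and $t(k)\le3t(j)$. Under A1′ the bracket may be replaced by $1+t(k)-t(j)$.

B2: $\sup_n|x(n)|<\infty$.

Condition B1 will be derived from the following ones.

C1: $e(n)=\sum_{k=0}^nh(n,k)\nu(k)$. The matrices $h(n,k)$ are deterministic, with $|h(n,k)|\le Cn^b\lambda^{n-k}$ for some $b\ge0$ and $0<\lambda<1$. The $\nu(k)$ are martingale differences whose conditional moments of order $2p$ are bounded by a constant.

C2: $\gamma(n)=\gamma_0n^{-a}$, where $\gamma_0>0$ and $2b<a<1$. Either A1′ holds and $ap>1$, or C1 holds for every $p$.

C3: $\beta(n)=O(n^{-r})$, where $r>(1-a)/2$. If there is no bias we put $r=\infty$.

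For these gains, the inequality $ap>1$ follows from the summability condition in [13].

We use the following facts. For (O1)–(O3) see [5].

(O1) Sets described by first order formulas in definable sets are definable. In particular, the graph of $\partial V$ over a ball is definable. A definable family of nonempty sets has a definable selection.

(O2) For a definable family of real functions on subsets of $R$ there is an $N$ with this property: each domain is a union of at most $N$ points and open intervals, and on each interval the function is $C^1$ and monotone.

(O3) A definable set is a finite union of $C^1$ submanifolds, each the image of an open subset of some $R^j$ under a definable $C^1$ diffeomorphism. A definable null set in $R^j$ has dimension less than $j$, and so has its closure.

(O4) From a sequence of members of a definable family of sets one can extract a subsequence $Z_i$, and find a definable set $Z$, such that $\operatorname{dist}(z,Z_i)\to0$ for $z\in Z$ and $\liminf\operatorname{dist}(z,Z_i)>0$ for $z\notin Z$. This is the definability of Hausdorff limits [12], applied after mapping the space into a ball by $z\mapsto z/(1+|z|)$ and taking closures.

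(O5) Under A1, if $y$ is an absolutely continuous curve, then for almost every $s$ we have $(V\circ y)'(s)=g\cdot y'(s)$ for all $g\in\partial V(y(s))$ [4, Theorem 5.8].

(FS) Let $F$ assign a nonempty compact convex subset of $R^d$ to each point of a metric space. Suppose that on every subset of at most $2^d$ points, $F$ has a selection with Lipschitz constant at most $L$. Then $F$ has a selection on the whole space with Lipschitz constant at most $C_dL$, where $C_d$ depends only on $d$ [7].

## 3. Basic lemmas

Assume A1 and fix an open ball $\Omega$. Let $0<\varepsilon\le1$ and put $\tau_0=\varepsilon$. Under A1′ the choice $\tau_0=1$ is also allowed.

An *$\varepsilon$-path* is a pair of right continuous step functions $X(t)\in\Omega$, $g(t)\in\partial V(X(t))$ on a compact interval such that

$$\Big|X(t)-X(s)+\int_s^tg\Big|^2\le\varepsilon(\tau_0+t-s)\qquad(s\le t). \tag{3}$$

For $I=[s,t]$ put

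$$\delta_I=V(X(s))-V(X(t)),\qquad D(I)=\frac{|X(t)-X(s)|^2}{2|I|}-\delta_I .$$

For an undisturbed gradient flow, $D(I)\le0$. By the Cauchy–Schwarz inequality, $D$ is subadditive over adjacent intervals.

In Lemmas 1–4, constants $C$ may depend on $V$, $\Omega$ and the exponents, but not on $\varepsilon$ or the path. The main lemma is the following.

**LEMMA 1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that every $\varepsilon$-path satisfies*

$$D(I)\le C\varepsilon(|I|/\tau_0)^\eta\qquad\text{whenever }|I|\ge\tau_0 .$$

Its proof needs three preparatory lemmas. The first treats short intervals, and by subadditivity it gives the customary bound, with $\eta=1$. We write $\operatorname{osc}$ for the diameter of the range of a function.

**LEMMA 2.** *There is a constant $C_0$ such that, if $\tau_0\le|I|\le2\tau_0$ and $E_I=\delta_I+C_0\varepsilon$, then $E_I\ge\varepsilon$ and*

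$$D(I)\le C\varepsilon,\qquad \Big(\operatorname{osc}_IX+\int_I|g|\Big)^2\le C\tau_0E_I,\qquad \operatorname{osc}_IV(X)\le CE_I .$$

*Moreover, $V(X(t))-V(X(s))\le C(\varepsilon E_I)^{1/2}$ for all $s<t$ in $I$.*

PROOF. If $\tau_0=\varepsilon$, then $\int_I|g|$, $\operatorname{osc}_IX$ and $\operatorname{osc}_IV(X)$ are all $O(\varepsilon)$, because $V$ is Lipschitz on $\Omega$. All the assertions follow.

Now assume A1′ and $\tau_0=1$, and put $G=\int_I|g|^2$. By (3), $\operatorname{osc}_IX\le\sqrt{2G}+\sqrt{3\varepsilon}$. Since $\nabla V$ is Lipschitz on bounded sets,

$$\sup_I|g|^2+\operatorname{osc}_IV(X)\le C(G+\varepsilon).$$

For $s\in I$, the curve $Y(t)=X(s)-\int_s^tg$ stays within $\sqrt{3\varepsilon}$ of $X(t)$. Differentiate $V(Y)$, and then replace $Y(t)$ by $X(t)$. This gives

$$V(X(t))-V(X(s))\le-\int_s^t|g|^2+C\sqrt{\varepsilon(G+\varepsilon)} .$$

The first term of $D(I)$ is at most $G/2+C\sqrt{\varepsilon(G+\varepsilon)}$. Hence $D(I)\le-G/4+C\varepsilon$. In particular $G\le4\delta_I+C\varepsilon$, and the assertions follow. □

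For given $\eta$, fix a rational $\mu\in(0,1)$ with

$$(1+\eta)(1+\mu)>2. \tag{4}$$

Write $[\xi]$ for the Hölder constant of order $\mu$ of a vector field $\xi$.

**LEMMA 3.** *Consider an $\varepsilon$-path on $[s,t]$, with $\tau=t-s\ge\tau_0$. Suppose that*

$$\delta_{[s,t]}\le Q,\qquad\varepsilon(\tau/\tau_0)^\eta\le Q,\qquad D(I)\le Q(|I|/\tau)^\eta \tag{5}$$

*for all $I\subset[s,t]$ with $|I|\ge\tau_0$. Then, on $[s,t]$,*

$$\operatorname{osc}V(X)\le C_1Q,\qquad \operatorname{osc}X+\Big|\int_s^tg\Big|\le C_1(\tau Q)^{1/2} \tag{6}$$

*with a constant $C_1\ge1$. Every vector field $\xi$ on the range of $X$ satisfies*

$$\Big|\int_s^t\big(\xi(X)-\xi(X(s))\big)\cdot g\Big|\le C[\xi](\tau Q)^{(1+\mu)/2}. \tag{7}$$

PROOF. Choose $J$ with $\tau_0\le2^{-J}\tau<2\tau_0$. For $0\le j\le J$, divide $[s,t]$ into $2^j$ equal intervals, called generation $j$. Note that $\varepsilon\le2^{-j\eta}Q$.

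At a division point $t'$, condition (5), used on $[s,t']$ and $[t',t]$, gives

$$-2Q\le V(X(t'))-V(X(s))\le Q,\qquad|X(t')-X(s)|^2\le6\tau Q .$$

Thus $E_I\le CQ$ in generation $J$. Lemma 2 and (3) now give (6).

In generation $J$ put $\omega(I)=\operatorname{osc}_IX+\int_I|g|$. In earlier generations let $\omega(I)$ be $|\int_Ig|$ plus the norm of the increment of $X$ over $I$. By (3), (5) and Lemma 2, an interval of generation $j$ satisfies

$$\omega(I)^2\le C|I|(\delta_I+C2^{-j\eta}Q).$$

The $\delta_I$ of one generation have sum at most $Q$. Hence the mean of $\omega(I)^2$ over generation $j$ is at most $C\tau Q2^{-j(1+\eta)}$. By Jensen's inequality,

$$\Sigma_j:=\sum_{I\text{ in generation }j}\omega(I)^{1+\mu}\le C(\tau Q)^{(1+\mu)/2}\,2^{j[1-(1+\eta)(1+\mu)/2]} .$$

Let $S_j$ be the sum over generation $j$ of $\xi(X(\min I))\cdot\int_Ig$. Halving $I$ into $I'$ and $I''$ changes its term by at most $[\xi]\omega(I')^\mu\omega(I'')$. Therefore $|S_{j+1}-S_j|\le[\xi]\Sigma_{j+1}$. Also $|\int_s^t\xi(X)\cdot g-S_J|\le[\xi]\Sigma_J$. Summing and using (4) proves (7). □

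We shall apply Lemma 3 after a change of scale. For $T,H>0$, $R=\sqrt{TH}$, $x_0\in R^d$ and a real number $v_0$, put

$$U(y)=\frac{V(x_0+Ry)-v_0}{H},\qquad y(t)=\frac{X(Tt)-x_0}{R},\qquad\tilde g(t)=\frac RH\,g(Tt). \tag{8}$$

The functions $U$, with domains $(\Omega-x_0)/R$, form a definable family that contains $V|_\Omega$. We have $\tilde g(t)\in\partial U(y(t))$.

Times are divided by $T$. Displacements and integrals of $g$ are divided by $R$. Differences of values, $D$ and $Q$ are divided by $H$. Consequently (6) and (7) keep their form in the new variables.

Let $z=(x,v)$ and $\zeta=(u,c)$ belong to $R^d\times R^1$, and let $\rho,w,\Lambda>0$. Put

$$A=\{y\mid |y-x|\le\rho,\ |U(y)-v|\le w\}.$$

We say that $\zeta$ is *$(\rho,w,\Lambda)$-tangent* to $U$ at $z$ if every subset of $A$ with at most $2^d$ points carries a vector field $\xi$ such that

$$\begin{aligned}|\xi(y)-u|&\le\Lambda\rho,\\ |\xi(y)\cdot g-c|&\le\Lambda w\quad\text{for all }g\in\partial U(y),\\ |\xi(y)-\xi(y')|&\le\Lambda\rho^{1-\mu}|y-y'|^\mu .\end{aligned} \tag{9}$$

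Because the number of points is bounded, this condition is definable in all the data.

Apply (FS) with the metric $|y-y'|^\mu$. It shows that tangency yields a field on all of $A$ that satisfies (9), with an extra factor $C_d$ in the last line. Suppose that a rescaled path lies in $A$ and comes from a path to which Lemma 3 applies. Then (6), (7) and (9) give, in the new variables,

$$\Big|c\tau-u\cdot\int_s^t\tilde g\Big|\le\Lambda w\tau+C\Lambda\big[\rho(\tau Q)^{1/2}+\rho^{1-\mu}(\tau Q)^{(1+\mu)/2}\big]. \tag{10}$$

The next lemma shows that tangent vectors are plentiful.

**LEMMA 4.** *Let $z(s)=(x(s),v(s))$ be a definable $C^1$ curve. There is a constant $C$, depending on the curve but not on $U,\rho,w,\Lambda$, such that*

$$S=\{s\mid z'(s)\text{ is not }(\rho,w,\Lambda)\text{-tangent to }U\text{ at }z(s)\}$$

*has Lebesgue measure at most $C/\Lambda$.*

PROOF. For $s\in S$, choose points $y_1(s),\dots,y_{2^d}(s)$ of $A$, with repetitions allowed, on which (9) has no solution. By (O1), the choice can be made definably in $s$ and all the parameters. With $l$ indexing coordinates, consider the functions

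$$\frac{y_{i,l}-x_l}{\rho},\qquad\frac{U(y_i)-v}{w},\qquad\Big(\frac{|y_{i,l}-y_{j,l}|}{\rho}\Big)^{1-\mu}.$$

They are bounded by 2 and belong to a fixed definable family. Let $G(s)$ be the sum of the absolute values of their derivatives. By (O2), $\int_SG\le C$.

At almost every $s\in S$, the curves $y_i$ are locally $C^1$, the chain rule (O5) holds for them, and each difference $y_{i,l}-y_{j,l}$ is either nonzero or locally zero. At such a point,

$$|y_i'-x'|\le G\rho,\qquad|y_i'\cdot g-v'|\le Gw\quad(g\in\partial U(y_i)),$$

$$|y_i'-y_j'|\le(1-\mu)^{-1}G\rho^{1-\mu}|y_i-y_j|^\mu .$$

If $G(s)\le(1-\mu)\Lambda$, then $\xi(y_i)=y_i'$ would solve (9). Hence $G>(1-\mu)\Lambda$ almost everywhere on $S$, and the lemma follows. □

PROOF OF LEMMA 1. It is enough to treat rational $\eta$. Suppose the assertion is false.

*Step 1: rescaling.* For an $\varepsilon$-path, let $B$ be the supremum of $D(I)(|I|/\tau_0)^{-\eta}$ over $|I|\ge\tau_0$. It is finite, since Lemma 2 gives $D(I)\le C\varepsilon|I|/\tau_0$. By assumption there is a sequence of paths with $B/\varepsilon\to\infty$. We usually suppress its index.

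Restrict each path to an interval, renamed $[0,T]$, on which $D\ge\frac12B(T/\tau_0)^\eta$. The bound just quoted forces $\iota:=\tau_0/T\to0$. Apply (8) with

$$x_0=X(0),\qquad v_0=V(x_0),\qquad H=\max\{D([0,T]),\ |X(T)-X(0)|^2/T\}.$$

Then $\varepsilon\iota^{-\eta}/H\to0$. Writing $v(t)=U(y(t))$, we have

$$v(t)-v(s)+\frac{|y(t)-y(s)|^2}{2(t-s)}\le2(t-s)^\eta\qquad(t-s\ge\iota). \tag{11}$$

By (3), uniformly in $s$ and $t$,

$$y(t)-y(s)+\int_s^t\tilde g\to0. \tag{12}$$

Put $\pi=y(1)$. The numbers $|\pi|^2$ and $v(1)+|\pi|^2/2$ lie in $[0,1]$, and one of them equals 1. Lemma 3 therefore applies on $[0,1]$ with $Q=2$ in the new variables, so $y$ and $v$ are uniformly bounded.

Use (11) on intervals of length at least $\iota$, and Lemma 2 on shorter ones. For all $s<t$ we obtain, uniformly,

$$|y(t)-y(s)|^2\le C(t-s+\iota),\qquad v(t)-v(s)\le2(t-s)^\eta+o(1). \tag{13}$$

Along a subsequence, $y$ converges uniformly to a continuous function $\bar y$, and $\pi\to\bar\pi$.

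*Step 2: first passage times.* Define

$$\varphi(t)=v(t)+\pi\cdot y(t)-(|\pi|^2/4+1/8)t .$$

Then $\varphi(0)=0$ and

$$\varphi(1)=\big(v(1)+|\pi|^2/2\big)+|\pi|^2/4-1/8\ge1/8 .$$

For $0<\ell<1/8$, let $t_\ell$ be the first time at which $\varphi\ge\ell$. By (13), $\varphi(t_\ell)\to\ell$. By Helly's selection theorem we may assume that $t_\ell\to\bar t(\ell)$ for every $\ell$. Again by (13), $\bar t$ is strictly increasing.

The points $z_\ell=(y(t_\ell),v(t_\ell))$ then converge to points $\bar z(\ell)=(\bar y(\bar t(\ell)),\bar v(\ell))$, where

$$\bar v(\ell)+\bar\pi\cdot\bar y(\bar t(\ell))-(|\bar\pi|^2/4+1/8)\bar t(\ell)=\ell. \tag{14}$$

Fix $\ell<\ell'$ and put $\sigma=\bar t(\ell')-\bar t(\ell)$. Let $\tau$, $\delta$ and $\Delta y$ be the length of $[t_\ell,t_{\ell'}]$, the decrease of $v$ over it, and the increment of $y$ over it. Then $\tau\to\sigma$.

Eventually $\varphi(t_{\ell'})>\varphi(t_\ell)$. Together with (11), this gives

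$$\delta\le|\Delta y|\le\tau+\frac{|\Delta y|^2}{4\tau}\le\tau+\frac\delta2+\tau^\eta .$$

Thus $\delta\le4\tau^\eta$, and Lemma 3 applies on this interval with $Q=4\tau^\eta$. For a sufficiently large constant $M_0$, define

$$\rho(\sigma)=M_0\sigma^{(1+\eta)/2},\qquad w(\sigma)=M_0\sigma^\eta,\qquad\Lambda(\sigma)=\sigma^{-\eta/2}.$$

By (6), the path on $[t_\ell,t_{\ell'}]$ eventually lies in the set $A$ determined by $z_\ell$, $\rho(\sigma)$ and $w(\sigma)$.

*Step 3: a stratification of the limit.* For the $i$th function $U$ of the sequence, let $Z_i$ consist of the triples $(z,\zeta,\sigma)$, $\sigma>0$, for which $\zeta$ is not $(\rho(\sigma),w(\sigma),\Lambda(\sigma))$-tangent at $z$. Pass to a subsequence with a definable limit $Z$, as in (O4).

Suppose that $\zeta$ is $(2\rho(\sigma),2w(\sigma),\Lambda(\sigma)/4)$-tangent to the $i$th function at $z$. This condition uses a larger set $A$ and at most half of each bound in (9). So $Z_i$ misses a neighborhood of $(z,\zeta,\sigma)$, and the neighborhood does not depend on $i$.

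Consequently, at a point of $Z$ with $\sigma>0$, this stronger tangency fails for all large $i$. Lemma 4 and Fatou's lemma show that, for each definable $C^1$ curve,

$$\operatorname{meas}\{s\mid(z(s),z'(s),\sigma)\in Z\}\le C\sigma^{\eta/2}. \tag{15}$$

Call $\zeta$ *regular at* $z$ if $(z,\zeta,\sigma)\notin Z$ for all small $\sigma>0$. This is a definable condition. If it fails, then by o-minimality $(z,\zeta,\sigma)\in Z$ for all small $\sigma>0$. By (15) and Fatou's lemma, $z'(s)$ is regular at $z(s)$ for almost every $s$.

We claim that every definable subset of $R^{d+1}$ is a finite union of $C^1$ submanifolds whose tangent spaces are everywhere spanned by regular vectors. The proof is by induction on the dimension, and dimension zero is trivial.

By (O3), it suffices to treat a set $\psi(O)$, with $O\subset R^j$ open and $\psi$ a definable $C^1$ diffeomorphism onto its image. Let $N$ be the set of points of $O$ at which some partial derivative of $\psi$ is not regular. It is definable, and it is null by Fubini's theorem. The manifold $\psi(O\setminus\bar N)$ has the required property, and the remainder has smaller dimension. This proves the claim, which we apply to $R^{d+1}$ itself.

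*Step 4: the contradiction.* One of the manifolds, say $M$, contains $\bar z(\ell)$ for uncountably many $\ell$. All but countably many of these values are continuity points of $\bar t$ and limits from the right of other such values. Fix one, and let $\ell'\downarrow\ell$ with $\bar z(\ell')\in M$.

From now on write

$$(\Delta y,\Delta v)=\bar z(\ell')-\bar z(\ell),\qquad\sigma=\bar t(\ell')-\bar t(\ell).$$

All three quantities tend to zero.

Let $\zeta=(u,c)$ be regular at $\bar z(\ell)$, and fix $\ell'$ so close to $\ell$ that $(\bar z(\ell),\zeta,\sigma)\notin Z$. Then $(z_\ell,\zeta,\sigma)\notin Z_i$ for large $i$. By Step 2, inequality (10) applies on $[t_\ell,t_{\ell'}]$. Letting $i\to\infty$ and using (12), we get

$$|c\sigma+u\cdot\Delta y|\le C\sigma^{1+\eta/2}.$$

Regular vectors span the tangent space $\mathcal T$ of $M$ at $\bar z(\ell)$. Hence the projection of $(\Delta y,\sigma)$ on $\mathcal T$ is $o(\sigma)$. In particular, $(0,1)\notin\mathcal T$.

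Since $M$ is $C^1$, the distance from $(\Delta y,\Delta v)$ to $\mathcal T$ is $o(|\Delta y|+|\Delta v|)$. As $(0,1)\notin\mathcal T$, this implies $\Delta v=O(|\Delta y|)$. The inner product of $(\Delta y,\sigma)$ and $(\Delta y,\Delta v)$ therefore satisfies

$$|\Delta y|^2+\sigma\Delta v=o(|\Delta y|^2+\sigma^2).$$

It follows that

$$\Delta v+\bar\pi\cdot\Delta y\le-(1-o(1))\frac{|\Delta y|^2}{\sigma}+|\bar\pi||\Delta y|+o(\sigma)\le\frac{|\bar\pi|^2}{4}\sigma+o(\sigma).$$

By (14), $\ell'-\ell\le-\sigma/8+o(\sigma)<0$. This contradiction proves Lemma 1. □

It remains to verify B1.

**LEMMA 5.** *Assume* C1 *and* C2. *Then almost every realization that satisfies* C3 *satisfies* B1 *for every $\kappa$ with*

$$0<\kappa(1-a)<\min(a-2b,\ 2r+a-1).$$

PROOF. Let $N$ run through the powers of 2, and let $N\le j<2N$. Then $t(k)\le3t(j)$ implies $k\le KN$ for a constant $K$. For $k>j$ write

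$$\sum_{i=j+1}^k\gamma(i)e(i)=\sum_{l=0}^kc_l\nu(l),\qquad|c_l|\le CN^{b-a}\lambda^{\max(j-l,0)} .$$

Under the first alternative in C2, take $\chi=a/2$. Under the second, take $\chi>0$ as small as desired and $p$ large. In both cases $2p\chi>1$.

The probability that $|\nu(l)|>N^\chi$ for some $l\le KN$ is $O(N^{1-2p\chi})$. Truncate the $\nu(l)$ at $N^\chi$ and subtract their conditional means. This centering changes the sum by at most

$$CN^{b-a+1-\chi(2p-1)}\le CN^{b-a+\chi}.$$

Put $S=N^{b-a}(k-j+N^{2\chi})^{1/2}$. The centered sum has increments at most $CS$ and conditional variance at most $CS^2$. By Freedman's inequality [8], applied to each coordinate, it exceeds $C'S\log N$ with probability $O(N^{-3})$ if $C'$ is large.

There are $O(N^2)$ pairs $(j,k)$. By the Borel–Cantelli lemma, w.p. 1, for all large $N$ and all these pairs,

$$\Big|\sum_{i=j+1}^k\gamma(i)e(i)\Big|^2\le CN^{2b-a}(\log N)^2\,[N^{2\chi-a}+t(k)-t(j)] .$$

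Now $\varepsilon_j$ is of order $N^{-\kappa(1-a)}$. Thus $N^{2b-a}(\log N)^2$ and $\gamma(j)$ are $O(\varepsilon_j)$. The term $N^{2\chi-a}$ equals 1 under the first alternative, and is $O(\varepsilon_j)$ under the second if $\chi$ is small.

Finally, the squared sum of the bias terms is at most

$$CN^{-2r}(t(k)-t(j))^2\le CN^{1-a-2r}(t(k)-t(j))\le C\varepsilon_j(t(k)-t(j)).$$

Countably many values of $\kappa$ suffice, so one null set serves for all. □

## 4. Main results

The first theorem is deterministic.

**THEOREM 1.** *Assume* A1, A2, B1 *and* B2. *Then $x(n)\to D_S$, the values $V(x(n))$ converge to a critical value $V^*$, and*

$$V(x(n))-V^*=O(t(n)^{-\varrho})\qquad\text{for every }\varrho<\min(\kappa,1).$$

*Suppose in addition that $x(n)\to x^*$ and that, for some $c>0$ and $m>2$,*

$$V(x)-V(x^*)\ge c|x-x^*|^m\quad\text{near }x^* . \tag{16}$$

*Then the bound holds for every $\varrho<\min(\kappa,\ m/(m-2))$.*

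PROOF. Choose a ball $\Omega$ that contains the iterates. On $[t(n),t(n+1))$ put $X(t)=x(n)$ and $g(t)=-f(x(n))$. On that interval,

$$X(t)+\int_0^tg=x(0)+\sum_{i=1}^n\gamma(i)(e(i)+\beta(i))+O(\gamma(n+1)).$$

By B1, for large $s$ the restriction to $[s,2s]$ is an $\varepsilon$-path with $\varepsilon=Cs^{-\kappa}$.

Let $\varrho>0$ be as in the theorem, and choose $\eta\in(0,1)$ with $\kappa-\eta(1+\kappa)\ge\varrho$. Then

$$\varepsilon(s/\tau_0)^\eta\le Cs^{-\varrho}. \tag{17}$$

*Convergence.* By Lemma 1 and (17),

$$V(X(t))-V(X(s))\le Cs^{-\varrho} \tag{18}$$

for $s+1\le t\le2s$. For $t>2s$, divide $[s,t]$ geometrically with a ratio between $\sqrt2$ and 2, and sum. Thus (18) holds for all $t\ge s+1$. Hence $V(X(t))$ has a limit $V^*$, and

$$V(X(s))-V^*\ge-Cs^{-\varrho}. \tag{19}$$

Lemma 3 now applies on $[s,s+1]$ with $Q\to0$ as $s\to\infty$. So both the oscillation of $X$ and the integral of $g$ on this interval tend to zero. Since $\partial V$ is upper semicontinuous with compact convex values, every cluster point belongs to $D_S$.

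*A tangent vector at every level just above $V^*$.* In the general case let $q=0$, and let $x_0$ be the center of $\Omega$. Under (16) let $x_0=x^*$, and take a rational $q\in(0,1/m]$ with $\varrho(1-2q)\le1$. In both cases $q<1/2$ and $\varrho(1-2q)\le1$. Moreover, for some $R_0$,

$$|X(t)-x_0|\le R_0(V(X(t))-V^*)^q \tag{20}$$

whenever $t$ is large and $V(X(t))>V^*$.

We claim that there is a $\delta\in(0,1)$ such that, for all small $\Delta>0$,

$$(0,1)\text{ is }\big(R_0(2\Delta)^q,\ \delta\Delta,\ (2\delta\Delta)^{-1}\big)\text{-tangent to }V\text{ at }(x_0,V^*+\Delta). \tag{21}$$

Apply Lemma 4 to the line $\Delta\mapsto(x_0,V^*+\Delta)$, with parameters $(R_0(4E)^q,\ 2\delta E,\ (8\delta E)^{-1})$, where $E>0$. The exceptional set has measure at most $8C\delta E$. Fix $\delta$ so small that this is less than $E$.

Then each interval $[E,2E]$ contains a nonexceptional $\Delta$. This $\Delta$ satisfies (21), since (21) has a smaller set $A$ and weaker bounds in (9). The set of $\Delta$ satisfying (21) is definable and accumulates at zero. It therefore contains an interval $(0,\Delta_0)$, as claimed.

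*Descent.* Put $\delta_1=\delta/C_1$, with $C_1$ from (6). Choose $\delta_2\in(0,1)$ with $(1+\delta_2)^\varrho(1-\delta_1)\le1$. Suppose that $s$ is large and that

$$\Delta:=V(X(s))-V^*\ge Ks^{-\varrho},$$

where $K$ is a large constant. We show that, with $\tau=\delta_2s$,

$$V(X(s+\tau))-V^*\le(1-\delta_1)\Delta. \tag{22}$$

If (22) fails, then Lemma 1 and (17) show that (5) holds on $[s,s+\tau]$ with $Q=\delta_1\Delta$, provided $K$ is large. By (6) and (20), the path stays in the set $A$ belonging to (21).

Apply (10) with $u=0$, $c=1$, $\Lambda w=1/2$ and $\rho=R_0(2\Delta)^q$. The result is

$$\tau\Delta\le C\big[\rho(\tau\Delta)^{1/2}+\rho^{1-\mu}(\tau\Delta)^{(1+\mu)/2}\big].$$

Since $\mu<1$, this implies $\tau\Delta\le C\rho^2$. That is, $s\Delta^{1-2q}\le C$, with $C$ independent of $K$. But $s\Delta^{1-2q}\ge K^{1-2q}$, which is a contradiction for large $K$. Thus (22) holds.

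Put $\Psi(s)=s^\varrho(V(X(s))-V^*)$. For large $s$ there are two cases. If $\Psi(s)\ge K$, then $\Psi((1+\delta_2)s)\le\Psi(s)$ by (22). If $\Psi(s)<K$, then $\Psi((1+\delta_2)s)\le2^\varrho(K+C)$ by (18). By induction, $\Psi$ is bounded above. Together with (19), this proves the theorem. □

**THEOREM 2.** *Assume* A1, C1 *and* C2. *On almost every realization that satisfies* B2 *and* C3, *we have $x(n)\to D_S$ and, for a critical value $V^*$,*

$$V(x(n))-V^*=O(n^{-\varrho})\quad\text{for every }\varrho<\min(a-2b,\ 2r+a-1,\ 1-a).$$

*If $x(n)$ tends to a point that satisfies* (16), *the entry $1-a$ may be replaced by $(1-a)m/(m-2)$.*

*In particular, let $b=0$ and $\beta(n)=0$. Then $a=1/2$ gives every exponent below $1/2$. Under* (16), *$a=m/(2m-2)$ gives every exponent below $m/(2m-2)$.*

PROOF. Combine Theorem 1 and Lemma 5, noting that $t(n)$ is of order $n^{1-a}$. □

REMARK. The hypotheses of [13, Theorem 1] imply B2 w.p. 1, because $D_S$ is compact there. Suppose that they hold with $V$ tame, $\gamma(n)=n^{-1/2}$, no bias, and a bounded sequence $\alpha_n$ in the notation of [13]. Then the conclusion of that theorem is strengthened to

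$$V(x(n))-V^*=O(n^{-1/2+\eta})\quad\text{w.p. 1, for every }\eta>0 .$$

REMARK. At an isolated minimum of a smooth $V$, inequality (2) with $\theta>1/2$ implies (16) with $m=1/(1-\theta)$. This is the usual bound on the length of gradient trajectories [10]. Then $m/(2m-2)=1/(2\theta)$, which is the comparison made in Section 1.

The exponents cannot be increased, even for polynomials in two variables.

**THEOREM 3.** *Let $V(x)=x_1^m/m+x_2^2/2$, with $m\ge4$ even. Let $x(0)=(1/2,0)$, $\beta(n)=0$ and $e(n)=(0,\nu(n))$, where the $\nu(n)$ are independent standard normal variables. Suppose that the gains are deterministic and lie in $(0,1]$, and that $V(x(n))=O(n^{-\varrho})$ w.p. 1. Then*

$$\varrho\le m/(2m-2).$$

*If $\gamma(n)=n^{-a}$ with $0<a<1$, then $\varrho\le\min(a,\ (1-a)m/(m-2))$.*

PROOF. We may assume $0<\varrho<1$. The first coordinate satisfies

$$x_1(n)=x_1(n-1)\big(1-\gamma(n)x_1(n-1)^{m-2}\big).$$

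So $x_1^{2-m}$ increases by at most $C\gamma(n)$ at step $n$, and

$$V(x(n))\ge c(1+t(n))^{-m/(m-2)}. \tag{23}$$

The second coordinate is centered normal, with variance

$$s_n=(1-\gamma(n))^2s_{n-1}+\gamma(n)^2 .$$

The variables $n^{\varrho/2}x_2(n)$ are bounded in probability, so $s_n=O(n^{-\varrho})$. For $\gamma(n)=n^{-a}$, induction gives $s_n\ge\gamma(n)/2$. With (23), this proves the last assertion.

For general gains, sum $\gamma(n)^2\le s_n-s_{n-1}+2\gamma(n)s_{n-1}$ over $N<n\le2N$. Writing $S=t(2N)-t(N)$ and using the Cauchy–Schwarz inequality, we obtain

$$S^2/N\le CN^{-\varrho}(1+S).$$

Hence $S=O(N^{1-\varrho})$ and $t(n)=O(n^{1-\varrho})$. Now (23) gives $\varrho\le(1-\varrho)m/(m-2)$, which is the first assertion. □

Since $m$ is arbitrary, no exponent above $1/2$ can be guaranteed for all polynomials by such gains, even if the gains may depend on the polynomial.

## 5. The Robbins–Monro and Kiefer–Wolfowitz procedures

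In the Robbins–Monro procedure, $\beta(n)=0$ and $e(n)$ is a martingale difference whose distribution may depend on the current estimate. Suppose that its conditional moment of order $2p$ is bounded by a locally bounded function of $x(n-1)$.

Lemma 5 can then be applied to $e(n)1\{|x(n-1)|\le K\}$ for each integer $K$. Thus Theorem 2 holds on the bounded realizations. The gain $n^{-1/2}$ gives the error $O(n^{-1/2+\eta})$ if A1′ holds and $p>2$. Under A1 alone it does so if the moment condition holds for every $p$. The latter case includes sampling from a finite sum with locally bounded, unbiased subgradient estimates.

In the Kiefer–Wolfowitz procedure [9], only noisy values of $V$ are observed. Let $V$ be analytic. Let the vectors of measurement errors satisfy C1 with $b=0$ and $p=2$. Estimate the gradient by a fixed difference formula of order $k$, with spacing $n^{-b}$.

The resulting disturbances satisfy C1 with this $b$, and C3 holds with $r=kb$ on bounded realizations. Choose

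$$a=\frac{k+2}{2k+2},\qquad b=\frac1{2k+2}.$$

The three entries in Theorem 2 then coincide. On almost every bounded realization,

$$V(x(n))-V^*=O\big(n^{-k/(2k+2)+\eta}\big)\qquad\text{for every }\eta>0 .$$

Central differences give the exponent $1/3$, and formulas of high order approach $1/2$. No nondegeneracy of the stationary points is required.

## 6. Extensions

(1) Theorem 1 uses only the partial sums in B1. It therefore applies to random or adaptively chosen gains, and to disturbances that depend on earlier estimates in any way, whenever A2, B1 and B2 hold for the realization.

(2) Under A1, the proof of the rates used only three properties of $\partial V$: its graph over each ball is definable, it is locally bounded, and it satisfies the chain rule (O5). The rates therefore remain valid when $\partial V$ is replaced by any set valued map with these properties, provided that the version of B1 or C2 for A1 is used. This covers the definable conservative fields of [2], which describe automatic differentiation of nonsmooth networks.

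## 7. Conclusions

For tame functions, the bounded realizations of (1) converge in value with the exponent $1/2$ familiar from convex problems, up to an arbitrarily small loss. This holds for unbiased disturbances satisfying C1 and C2 with $b=0$ and $a=1/2$. At an isolated minimum satisfying (16), a matched gain gives the exponent $m/(2m-2)$. Theorem 3 shows that neither exponent can be improved in general.

The results have limits. The limit $V^*$ is a critical value and need not be a minimum. The constant in Lemma 1 comes from a compactness argument and is not explicit. At nonisolated minima where (2) holds with $\theta<3/4$, the earlier exponent $1/(4\theta-1)$ remains larger than the general exponent proved here.
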